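# A Simplex approach to countably infinite linear programs with discrete extreme points

Claude

*Autonomous unpublished manuscript*

## Abstract

Every nonoptimal extreme point of a polytope has a cheaper neighbor. This fact, on which the Simplex method rests, can fail in countably infinite linear programs (CILPs). Existing convergence proofs therefore treat particular models, or assume nondegeneracy together with regularity of infinite bases. We prove that, from every extreme point, a sequence of adjacent, improving extreme points converges in value to optimal in two general classes of compact CILPs. The first has strictly positive support and summable reduced costs, and includes nonstationary Markov decision processes. The second needs no dual solutions. It includes every CILP with 0/1 extreme points, and every CILP with integer data and bounded subdeterminants, such as integer capacitated flow on any locally finite network. Both classes allow degeneracy. Pivots use finite data and computations whenever the finite projections are known and extreme points project to vertices. With 0/1 extreme points, the error after $k$ pivots can be kept below the sum of all but the $k$ largest absolute costs, and this is best possible. In contrast, three values per coordinate already permit a nonoptimal extreme point that is cheaper than all its neighbors.

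## 1 Introduction

Countably infinite linear programs (CILPs) [1, 9] arise when production, routing, scheduling or stochastic control problems are posed over an infinite horizon. They minimize a linear cost over a convex set of sequences. A Simplex method for such a problem should move along edges of this set, lower the cost at every pivot, and converge in value to optimal. To be an algorithm, it must also perform each pivot with finite data and computations. This paper asks when these goals can be met.

**Success of the Simplex method on special CILPs:** Ghate and Smith [11] met all of them for nonstationary discounted Markov decision processes (MDPs), and Lee et al. [13] treated countable-state MDPs. Sharkey and Romeijn [19] gave a Simplex method for infinite networks whose capacities satisfy uniformity conditions that permit a duality argument. Ryan et al. [17] treated acyclic, uncapacitated, pure-supply networks. The Shadow Simplex method [9] applies more widely, but its iterates need not be adjacent or improving. Ghate and Smith [11] singled out, as perhaps the hardest extension of their work, general CILPs with convergent sequences of adjacent, improving extreme points of strictly positive support [10]. They also asked whether movement along edges could define polyhedra in $\Re^\infty$.

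**Challenges in developing a general Simplex method:** Two general results have appeared since. Ghate et al. [8] assume, among other things, that all basic feasible solutions are nondegenerate and that the set of bases is closed. Smith and Ryan [20] correct that work and extend it to locally convex spaces. Their nine assumptions include nondegeneracy and compactness of the partial sums in an expansion along edges, and their pivots need not be finite. Combinatorial problems, however, are typically degenerate, and their extreme points may have uncountably many neighbors. To our knowledge, even the existence of an improving edge was open for general 0/1 CILPs and general infinite networks with integer data. It does not follow by truncation, since the gain along the best edge of a truncation may vanish as the horizon grows.

**Contributions of this paper:** We prove four results.

1. Under either of two conditions on extreme points, every extreme point that is $\epsilon$ away from optimal in value has a neighbor that is cheaper by a fixed $\eta(\epsilon)>0$ (Theorem 4.1). The second condition concerns only the feasible region. It covers all 0/1 CILPs and all integer CILPs with bounded subdeterminants.
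2. If extreme points also project to vertices of known finite projections, then a Simplex algorithm with finite pivots converges (Theorem 5.3).
3. For 0/1 CILPs, we determine exactly the worst-case error of the best $k$-pivot path, and nearly attain it with finite pivots (Theorem 6.1).
4. Integer extreme points alone do not guarantee an improving edge, nor does total unimodularity alone. Even both together do not guarantee finite pivots (Examples 3.1, 7.1 and 7.2).

Several finite-dimensional ideas enter the proofs. Lemma 3.3 builds on the ratio bound of Kitahara and Mizuno [12] and on steepest edges of 0/1 polytopes [5]. Lemma 4.4 quantifies a dimension count of Dubins [6]. Theorem 6.1 extends Naddef's diameter bound [14] and its algorithmic form due to Black et al. [4], which count pivots to the optimum in terms of the dimension. Its proof uses a distance penalty, as in Ekeland's principle [7] and geometric scaling [18]. Black [3] has recently separated 0/1 polytopes from other lattice polytopes by the length of monotone paths. Example 3.1 separates them, in infinite dimensions, by the existence of such paths.

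## 2 A CILP formulation and two conditions on extreme points

Let $K$ be a nonempty, compact, convex subset of $\Re^\infty$ in the product topology. For instance, $K$ may be given by finite bounds on each variable and countably many constraints with finitely many variables each. We study

$$(P)\qquad f^*=\min_{z\in K} f(z),\qquad f(z)=\sum_{j=1}^\infty c_jz_j .$$

We assume throughout that $\sum_{j>p}|c_jz_j|\to0$ uniformly on $K$ as $p\to\infty$. This holds if $|z_j|\le u_j$ on $K$ and $\sum_j|c_j|u_j<\infty$. Then $f$ is continuous, and we fix a positive, nonincreasing sequence $\tau_p\to0$ with

$$\sum_{j>p}|c_j|\,|y_j-z_j|\le\tau_p\quad\text{for all } y,z\in K,\ p\ge1. \tag{1}$$

No rate of decay is assumed.

We write $[n]=\{1,\dots,n\}$, let $\pi_n$ be the projection on the first $n$ coordinates, and put $P_n=\pi_nK$. When convenient, we embed $P_n$ in $\Re^\infty$ by appending zeros. A *face* of a convex set $Q$ is a convex subset that contains every segment of $Q$ whose relative interior it meets. An *edge* is a face that is a nondegenerate segment. Its endpoints are extreme points, called *neighbors*, and a *pivot* is a move to a neighbor. We call $x\in Q$ *exposed* if some continuous affine function on $Q$ is zero at $x$ and positive elsewhere.

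We use three consequences of the Krein–Milman and Milman theorems [16] for compact convex $Q$.

- (F1) A continuous affine function on $Q$ attains its minimum and maximum on the set $\operatorname{ext}Q$ of extreme points.
- (F2) If $Q$ is the closed convex hull of a compact set $E$, then $\operatorname{ext}Q\subseteq E$.
- (F3) Every extreme point of $\pi_nQ$ is the projection of an extreme point of $Q$.

For $x\in\operatorname{ext}K$ and a finite index set $I$, define

$$M(x)=\{j:x_j=0\},\qquad K(x,I)=\{z\in K: z_i=x_i\text{ for } i\in I\}.$$

**Condition A (positive support and reduced costs).** All points of $K$ are nonnegative, and there are numbers $\delta_j>0$ such that every $x\in\operatorname{ext}K$ has the following properties.

- (A1) For each $j$, either $x_j=0$ or $x_j\ge\delta_j$.
- (A2) It is basic: no other point of $K$ vanishes on $M(x)$.
- (A3) There are numbers $\gamma_j$, depending on $x$, such that for all $z\in K$ and $p\ge1$,
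$$f(z)-f(x)=\sum_{j\in M(x)}\gamma_jz_j,\qquad \sum_{j\in M(x),\,j>p}|\gamma_j|z_j\le\tau_p .$$

The sequence $\tau$ may be enlarged to satisfy (A3), provided that it still decreases to zero.

**Condition B (finitely many levels).** There are finite sets $L_1,L_2,\ldots\subset\Re$ such that $\operatorname{ext}K(x,I)\subseteq\prod_jL_j$ for every $x\in\operatorname{ext}K$ and every finite $I$, including $I=\emptyset$.

Thus each variable takes finitely many values at extreme points, even if some variables are first frozen at their current values.

**Proposition 2.1.**

*(i) Condition A holds for the nonstationary MDP of [11]. This has finitely many states $s$ and actions $a$, costs $\alpha^{n-1}c_n(s,a)$ with $0\le c_n\le\bar c$ and $0<\alpha<1$, and constraints*
$$\sum_a z_n(s,a)=1+\sum_{s',a}p_{n-1}(s|s',a)z_{n-1}(s',a),\qquad z_n\ge0,\qquad n\ge1,$$
*where $p_n$ are transition probabilities and $z_0=0$.*

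*(ii) Condition B holds if $\operatorname{ext}K\subseteq\{0,1\}^\infty$.*

*(iii) Let $K=\{z:Az\le b,\ l\le z\le u\}$, where $A,b,l,u$ are integral and each row of $A$ has finite support. Equality constraints are allowed. Suppose there is a positive integer $\kappa$ such that $\kappa B^{-1}$ is integral for every finite nonsingular submatrix $B$ of $A$. Then Condition B holds, and $\kappa x$ is integral for every $x\in\operatorname{ext}K$.*

*Proof.* In Appendix A. □

By (F2), part (ii) covers the closed convex hull of any nonempty closed set of binary sequences. The matrices in (iii) are the $\kappa$-regular matrices of [2]. They include those whose subdeterminants are at most $d$ in absolute value, with $\kappa=d!$. In particular, (iii) covers every locally finite network with integer supplies, demands and capacities, whether or not it has cycles or stages. Integrality of extreme flows in that case was proved in [15].

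## 3 Edges at an extreme point

We begin with an example of what can go wrong.

**Example 3.1.** Let $e^n$ be the $n$th unit vector and $v^n=e^n-2e^{n+1}$. Let $K$ be the closed convex hull of the compact set $E=\{0\}\cup\{e^n,v^n:n\ge1\}$, and let
$$f(z)=-\sum_n\alpha^nz_n,\qquad 1/2<\alpha<1.$$
By (F2), all extreme points lie in $E\subset\{-2,0,1\}^\infty$. The origin is extreme because $\sum_n3^{-n}z_n$ is positive on the rest of $E$. No $e^n$ is its neighbor, since
$$\tfrac13e^n=\tfrac13v^n+\tfrac23e^{n+1}.$$
Every neighbor of the origin is therefore some $v^n$, and $f(v^n)=\alpha^n(2\alpha-1)>0$. But $f(e^1)<0$. So the origin is cheaper than all its neighbors and is not optimal.

Appendix B puts this example in standard form, where it satisfies (A1) with $\delta_j=1$ and (A2). Hence (A3) cannot be dropped from Condition A, and Condition B cannot be restricted to $I=\emptyset$.

Our first lemma constructs a steepest edge without reference to a basis.

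**Lemma 3.2.** *Let $x$ be an exposed point of a compact convex set $Q\subset\Re^\infty$. Let $\ell$ and $h$ be continuous affine functions on $Q$ that vanish at $x$. Suppose that $\ell$ is not identically zero, that $\ell(\operatorname{ext}Q)\subseteq\{0\}\cup[1,\infty)$, and that $h\ge0$ wherever $\ell=0$. Then $x$ has a neighbor $z$ in $Q$ with $\ell(z)\ge1$ and*
$$h(y)\ge\frac{h(z)}{\ell(z)}\,\ell(y)\quad\text{for all }y\in Q. \tag{2}$$

*Proof.* Call a closed face $G$ of $Q$ *admissible* if it contains $x$ and a point with $\ell\ge1$. By (F1), $Q$ is admissible and $\ell\ge0$ on $Q$.

Let $G$ be admissible. Let $\phi$ be continuous and affine, with $\phi(x)=0$ and $\phi\ge0$ on $G\cap\{\ell=0\}$. Let $\theta$ be the minimum of $\phi/\ell$ on the compact set $G\cap\{\ell\ge1\}$. Every extreme point of $G$ has $\ell=0$ or $\ell\ge1$. Hence $\phi-\theta\ell\ge0$ on $\operatorname{ext}G$, and so on $G$. Its zero set $G[\phi]$ is a closed face containing $x$ and the minimizer, and is therefore admissible.

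Let $\psi$ expose $x$, and put $G_0=(Q[h])[\psi]$. On $G_0$ the function $\psi$ is a multiple of $\ell$, so $x$ is the only point of $G_0$ with $\ell=0$. We may thus define $G_j=G_{j-1}[\phi_j]$ with $\phi_j(y)=y_j-x_j$, for $j=1,2,\ldots$.

By compactness, $G_\infty=\bigcap_jG_j$ is admissible. There is a vector $d$ such that $y-x=\ell(y)d$ for all $y\in G_\infty$. Hence $G_\infty$ is an edge $[x,z]$ with $\ell(z)\ge1$. Since $z\in Q[h]$, the constant $\theta$ in the first step equals $h(z)/\ell(z)$. This proves (2). □

When the variables that carry the cost can each move in only one direction, this yields a gain that does not depend on the dimension. Given numbers $0<\delta_j\le\Delta_j$, define
$$R_p=\sum_{j\le p}\Delta_j/\delta_j .$$

**Lemma 3.3.** *Let $x$ be an exposed point of a compact convex set $Q$, and let $M$ be an index set. For each $j\in M$, suppose that $z_j-x_j$ does not change sign on $Q$, and that $|z_j-x_j|\in\{0\}\cup[\delta_j,\Delta_j]$ on $\operatorname{ext}Q$. Let $g(z)=\sum_{j\in M}\gamma_j(z_j-x_j)$, where*
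$$t_r(z):=\sum_{j\in M,\,j>r}|\gamma_j|\,|z_j-x_j|\le\tau_r\quad\text{for all }z\in Q,\ r\ge1.$$
*If $g(y)+\tau_p<0$ for some $y\in Q$ and some $p$, then $x$ has a neighbor $z$ in $Q$ with $\pi_pz\ne\pi_px$ and*
$$g(z)\le\frac{g(y)+\tau_p}{R_p}.$$

*Proof.* Put $h=g+t_p$ and $\ell(z)=\sum_{j\in M\cap[p]}|z_j-x_j|/\delta_j$. These functions are affine on $Q$ by the sign condition, and continuous by uniform convergence. On $\operatorname{ext}Q$, the values of $\ell$ lie in $\{0\}\cup[1,R_p]$. Where $\ell=0$ we have $g\ge-t_p$, that is, $h\ge0$. Also $h(y)\le g(y)+\tau_p<0$, so $0<\ell(y)\le R_p$.

Lemma 3.2 gives a neighbor $z$ with $\ell(z)\ge1$ and
$$\frac{h(z)}{\ell(z)}\le\frac{h(y)}{\ell(y)}\le\frac{g(y)+\tau_p}{R_p}<0.$$
Then $\pi_pz\ne\pi_px$, and $g(z)\le h(z)\le h(z)/\ell(z)$. □

## 4 Existence of improving edges

The following is our main theorem.

**Theorem 4.1.** *Suppose Condition A or Condition B holds. For every $\epsilon>0$ there is an $\eta>0$ such that every extreme point $x$ with $f(x)\ge f^*+\epsilon$ has a neighbor $z$ with $f(z)\le f(x)-\eta$. Under Condition B, $\eta$ depends only on $\epsilon$ and the sequences $(\tau_p)$ and $(L_j)$.*

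*Consequently, start at any extreme point and, while a cheaper neighbor exists, pivot so as to gain at least half the supremum of the available gains. This process either stops at an optimal extreme point or converges in value to $f^*$.*

The second claim follows from the first, since only finitely many pivots can gain $\eta/2$ or more. To prove the first, fix $x$ as in the theorem, an optimal solution $y$, and $p$ with $\tau_p\le\epsilon/4$.

*Proof under Condition A.* Choose $\Delta_j\ge\delta_j$ that bounds $z_j$ on $K$. By (A2), the function $\sum_{j\in M(x)}2^{-j}z_j/\Delta_j$ exposes $x$. Apply Lemma 3.3 with $Q=K$, $M=M(x)$ and $g=f-f(x)$. This gives $\eta=3\epsilon/(4R_p)$. □

Under Condition B there need not be any reduced costs, and variables that carry cost may move in both directions. We cut $K$ with finitely many halfspaces through $x$, find a good edge of what remains, and then remove the cuts one at a time. The proof uses three lemmas, each of which assumes Condition B. Choose $0<\delta_j\le\Delta_j$ so that all distances between distinct elements of $L_j$ lie in $[\delta_j,\Delta_j]$.

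**Lemma 4.2.** *Every extreme point $x$ of $K$ is exposed.*

*Proof.* By (F3) and Condition B, each $P_n$ is a polytope. Let $G_n$ be its smallest face containing $\pi_nx$, and let $V_n$ be the linear space parallel to $G_n$. We claim that for each $j$ there is an $n\ge j$ such that $v_j=0$ for all $v\in V_n$.

Suppose this fails for $j$. For each $n\ge j$, choose $v\in V_n$ whose support is minimal subject to $v_j\ne0$. Let $I=\{i\le n:v_i=0\}$. Every $v'\in V_n$ that vanishes on $I$ is a multiple of $v$. Otherwise, subtracting from $v$ a suitable multiple of $v'-(v'_j/v_j)v$ would shrink its support without changing $v_j$.

The points of $G_n$ that agree with $x$ on $I$ therefore form a segment parallel to $v$, with $\pi_nx$ in its relative interior. This segment is a face of $\pi_nK(x,I)$. By (F3), its endpoints are projections of extreme points $a^n,b^n$ of $K(x,I)$. Condition B gives, for some $\theta_n\in(0,1)$,
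$$a^n_j\ge x_j+\delta_j,\qquad b^n_j\le x_j-\delta_j,\qquad \pi_nx=\pi_n\big(\theta_na^n+(1-\theta_n)b^n\big).$$
Passing to a subsequence, we obtain $x=\theta a+(1-\theta)b$ with $a,b\in K$ and $b_j<x_j<a_j$. This contradicts extremality and proves the claim.

Choose affine functions $\psi_n:P_n\to[0,1]$ whose zero sets are $G_n$. The function $\psi(z)=\sum_n2^{-n}\psi_n(\pi_nz)$ is continuous, affine and nonnegative. It vanishes exactly when $\pi_nz\in G_n$ for all $n$, which by the claim means $z=x$. □

Choose $q\ge p$ with $\tau_q\le\epsilon/(4R_p)$. Choose signs $\sigma_j\in\{-1,1\}$ with $\sigma_j(y_j-x_j)\ge0$, and define
$$Q_i=\{z\in K:\sigma_j(z_j-x_j)\ge0\text{ for }j\le i\},\qquad i=0,1,\dots,q.$$
Thus $Q_0=K$, and $Q_q$ contains both $x$ and $y$.

**Lemma 4.3.** *We have $\operatorname{ext}Q_i\subseteq\prod_jL_j$ for each $i$. Moreover, $x$ has a neighbor $z$ in $Q_q$ with $\pi_qz\ne\pi_qx$ and $f(x)-f(z)\ge\epsilon/(4R_p)$.*

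*Proof.* Let $z\in\operatorname{ext}Q_i$ and $I=\{j\le i:z_j=x_j\}$. The other cuts are strict at $z$ and finite in number. Any segment of $K(x,I)$ centered at $z$ can therefore be shortened to lie in $Q_i$. Hence $z\in\operatorname{ext}K(x,I)$, which proves the first claim.

Now apply Lemma 3.3 with $Q=Q_q$, $M=[q]$ and $\gamma_j=c_j$. Its hypotheses hold by Lemma 4.2, the first claim and (1). Since
$$g(y)+\tau_p\le-\epsilon+\tau_q+\tau_p\le-\epsilon/2,$$
we obtain a neighbor $z$ with $\pi_pz\ne\pi_px$ and
$$f(z)-f(x)\le g(z)+\tau_q\le-\frac{\epsilon}{2R_p}+\frac{\epsilon}{4R_p}.\qquad□$$

**Lemma 4.4.** *There is a constant $\Lambda\ge1$, depending only on $L_1,\dots,L_q$, with the following property. Let $1\le i\le q$, and let $z$ be a neighbor of $x$ in $Q_i$ with $\pi_qz\ne\pi_qx$ and $f(z)<f(x)$. Then $x$ has a neighbor $z'$ in $Q_{i-1}$ with $\pi_qz'\ne\pi_qx$ and*
$$f(x)-f(z')\ge\big(f(x)-f(z)\big)/\Lambda.$$

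*Proof.* Translate so that $x=0$. Let $V$ be the linear space of all $v$ such that $z/2\pm tv\in Q_{i-1}$ for some $t>0$. Then $F=Q_{i-1}\cap(z/2+V)$ is the smallest face of $Q_{i-1}$ containing $z/2$, and it contains $0$ and $z$.

If $v\in V$ and $v_i=0$, then the points $z/2\pm tv$ also lie in $Q_i$. As $[0,z]$ is an edge of $Q_i$, such a $v$ is a multiple of $z$. Hence $\dim V\le2$, and $\dim V=2$ forces $z_i=0$.

If $\dim V=1$, then $F$ is an edge $[0,\lambda z]$ with $\lambda\ge1$. Take $z'=\lambda z$.

Suppose $\dim V=2$. Some two coordinates separate the points of $F$, and each takes finitely many values on $\operatorname{ext}F$ by Lemma 4.3. So $F$ is a polygon. Let $a$ and $b$ be the neighbors of $0$ in $F$. They are also its neighbors in $Q_{i-1}$. Since $z/2$ is in the relative interior of $F$,
$$z=\lambda a+\mu b\quad\text{with }\lambda,\mu>0.$$
We have $\lambda a_i+\mu b_i=0$, and coordinate $i$ does not vanish on $V$. Hence $a_i$ and $b_i$ are both nonzero.

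Choose $j\le q$ with $z_j\ne0$, and put $D=a_jb_i-a_ib_j$. Then
$$\lambda D=z_jb_i,\qquad \mu D=-z_ja_i,$$
so $D\ne0$. Each of $a_i,a_j,b_i,b_j,z_j$ is a difference of two elements of $L_1\cup\dots\cup L_q$. Thus $\lambda+\mu$ belongs to a finite set determined by $L_1,\dots,L_q$. Let $\Lambda\ge1$ be an upper bound for that set.

Since $f(z)=\lambda f(a)+\mu f(b)<0$, one of $a$ and $b$ has cost at most $f(z)/\Lambda$. Take it as $z'$. Its $i$th coordinate is nonzero, as required. □

*Proof of Theorem 4.1 under Condition B.* Start with the neighbor in Lemma 4.3, and apply Lemma 4.4 for $i=q,q-1,\dots,1$. This yields a neighbor of $x$ in $K$ whose gain is at least
$$\eta=\frac{\epsilon}{4R_p\Lambda^q}.$$
The numbers $p,q,R_p,\Lambda$ depend only on $\epsilon$, $\tau$ and the sets $L_j$. □

The order of the steps matters. The truncation error $\tau_q$ is paid in Lemma 4.3, before the factor $\Lambda^q$ is lost. This is why costs may decay arbitrarily slowly.

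Since Condition B does not involve $f$, it describes a class of polyhedra in the sense suggested in [11].

**Corollary 4.5.** *Suppose Condition B holds, and let $x\in\operatorname{ext}K$.*

*(i) $K-x$ lies in the closed convex cone generated by the edge directions at $x$.*

*(ii) The extreme points that are finitely many pivots from $x$ are dense in $\operatorname{ext}K$.*

*(iii) If $x^k$ are extreme points with $f(x^k)\to f^*$, then for each $n$ and all large $k$, the first $n$ coordinates of $x^k$ are exactly those of some optimal solution.*

*Proof.* In Appendix C. □

For flows with uniformly bounded capacities, the loss $\Lambda^q$ can be made linear in $q$.

**Proposition 4.6.** *Let $K=\{z:Az=b,\ 0\le z\le u\}$, where $A$ is totally unimodular with finitely supported rows, $b$ and $u$ are integral, and all $u_j\le U$ for a positive integer $U$. Then one can take $R_p=pU$ and $\eta=\epsilon/(4pqU^2)$. If $\tau$ decays geometrically, the process in Theorem 4.1 reaches error $\epsilon$ in $O(\log^3(1/\epsilon))$ pivots.*

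*Proof.* In Appendix D. □

## 5 Simplex algorithm

We now assume that each $c_j$, each $\tau_m$, and each of the polytopes $P_m$ used below can be obtained in finite time, and that arithmetic is exact. The assumption on $P_m$ holds if finitely many constraints involve only the first $m$ variables and every solution of them has a feasible continuation, as in [9, 11].

A pivot may change infinitely many coordinates. We therefore represent a point by a procedure that returns any requested prefix using finite data and computations. We call a pivot *finite* if such a procedure for the new extreme point is produced in finite time.

**Definition 5.1.** *$K$ is* nonanticipative *if there is a known infinite set $H$ of horizons such that, for each $m\in H$, the set $P_m$ is a polytope and every extreme point of $K$ projects to a vertex of $P_m$.*

Every region with 0/1 extreme points is nonanticipative, with all $m$ as horizons. So is the MDP in Proposition 2.1(i), with horizons at the ends of periods, because the truncated flow of a deterministic policy is determined by its support.

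**Lemma 5.2.** *Let $K$ be nonanticipative, $x\in\operatorname{ext}K$ and $m\in H$. For every neighbor $v$ of $\pi_mx$ in $P_m$, there is a neighbor $z$ of $x$ in $K$ with $\pi_mz=v$. Each prefix of $z$ can be computed finitely from $v$ and a prefix of $x$.*

*Proof.* In Appendix E. □

We call this $z$ the *lift* of $v$. The stopping test in the following algorithm is modeled on that of [11].

**A Simplex algorithm**

1. Initialize: Set $k=0$, and take any extreme point $x^0$ represented as above. The lexicographically smallest point of $K$ is one choice.
2. Find an edge whose gain dominates the tail:

   (a) Let $m$ be the smallest horizon.

   (b) Over the neighbors $v$ of $\pi_mx^k$ in $P_m$, compute
   $$\Gamma^{k,m}=\min_v\sum_{j\le m}c_j(v_j-x^k_j).$$
   Set $\Gamma^{k,m}=0$ if there are no neighbors.

   (c) If $\Gamma^{k,m}<-2\tau_m$, go to Step 3. Otherwise, replace $m$ by the next horizon and return to (b).
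3. Pivot: Let $x^{k+1}$ be the lift of a minimizing $v$. Increase $k$ by one and go to Step 2.

**Theorem 5.3.** *Suppose $K$ is nonanticipative and Condition A or B holds. Step 2 terminates if and only if $x^k$ is not optimal. When it does, the pivot is finite and $x^{k+1}$ is a cheaper neighbor of $x^k$. If no iterate is optimal, then $f(x^k)\to f^*$.*

*Proof.* If the test passes at $m$, then Lemma 5.2 and (1) give a finite pivot with
$$f(x^{k+1})-f(x^k)\le\Gamma^{k,m}+\tau_m<-\tau_m. \tag{3}$$
In particular, the test never passes at an optimal point.

We show that for each $\epsilon>0$ there is a horizon $m_\epsilon$ at which the test passes for every extreme point $x=x^k$ with $f(x)\ge f^*+\epsilon$. Each such iterate then pivots at some $m\le m_\epsilon$, and by (3) gains more than $\tau_{m_\epsilon}$. This can happen only finitely often, which proves the theorem. Let $y$ be optimal.

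Under Condition A, take $p$ with $\tau_p\le\epsilon/4$ and a horizon $m\ge p$. The vertex $\pi_mx$ is exposed in $P_m$. Apply Lemma 3.3 with $Q=P_m$, $M=M(x)\cap[m]$ and the reduced costs of $x$. Since $g(\pi_my)\le-\epsilon+\tau_m$, some neighbor $v$ has $g(v)\le-\epsilon/(2R_p)$. For its lift $z$,
$$\Gamma^{k,m}\le f(z)-f(x)+\tau_m\le g(v)+2\tau_m.$$
The test therefore passes once $4\tau_m<\epsilon/(2R_p)$.

Under Condition B, regard $P_m$ as a feasible region in $\Re^\infty$. It satisfies (1). By (F3), it also satisfies Condition B with the sets $L_j\cup\{0\}$, which do not depend on $m$. If $\tau_m\le\epsilon/2$, then the vertex $\pi_mx$ costs at least $\epsilon/2$ more than $\pi_my$. Theorem 4.1 gives $\Gamma^{k,m}\le-\eta$, with $\eta>0$ independent of $m$ and $x$. The test passes once $2\tau_m<\eta$ as well. □

## 6 The optimal error bound for 0/1 CILPs

By a *Simplex sequence* we mean a sequence of extreme points, each of which either equals its predecessor or is a cheaper neighbor of it. Its $k$th term is thus at most $k$ pivots from the start. If $\sum_j|c_j|<\infty$, let $T_k$ be the sum of all but the $k$ largest of the numbers $|c_j|$.

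**Theorem 6.1.** *Suppose $\operatorname{ext}K\subseteq\{0,1\}^\infty$, and let $x^0\in\operatorname{ext}K$.*

*(i) Some Simplex sequence from $x^0$ has $f(x^k)-f^*\le\tau_k$ for all $k\ge1$. If $c$ is summable, some Simplex sequence from $x^0$ has $f(x^k)-f^*\le T_k$ for all $k$.*

*(ii) For every summable $c$, the bound $T_k$ is best possible. It cannot be improved on $K=[0,1]^\infty$ when $x^0$ maximizes $f$.*

*(iii) In the setting of Section 5, let $(\epsilon_k)$ be any given positive, nonincreasing sequence. A Simplex sequence from $x^0$ can be generated, with finite work for each $k$, such that*
$$f(x^k)-f^*\le\tau_{k-\lfloor\log_2k\rfloor}+\epsilon_k\quad\text{for all }k\ge1.$$

The proof charges a penalty for changing each variable and lowers these penalties one at a time. A *weight sequence* is a sequence $w\ge0$ with $w_j=|c_j|$ for all but finitely many $j$. Put $d_w(y,x)=\sum_jw_j|y_j-x_j|$. Call an extreme point $x$ *$w$-stable* if
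$$f(y)-f(x)+d_w(y,x)\ge0\quad\text{for all }y\in K.$$
Every extreme point is stable for $w=(|c_j|)$. If $x$ is $w$-stable and $w_j=|c_j|$ for $j>n$, then (1) gives
$$f(x)-f^*\le\sum_{j\le n}w_j+\tau_n. \tag{4}$$

**Lemma 6.2.** *Let $x$ be $w$-stable, and let $w'$ be a weight sequence obtained by lowering the single weight $w_i$. If $x$ is not $w'$-stable, then it has a $w'$-stable neighbor $z$ with $f(z)<f(x)-w'_i$.*

*Proof.* Since $x$ is binary and $K\subseteq[0,1]^\infty$, each $|y_j-x_j|$ is affine in $y\in K$. Hence $\sum_j2^{-j}|y_j-x_j|$ exposes $x$. Put
$$h(y)=f(y)-f(x)+d_{w'}(y,x),\qquad \ell(y)=|y_i-x_i|.$$
By $w$-stability, $h\ge0$ where $\ell=0$. By hypothesis, $h$ is negative somewhere. Lemma 3.2 gives a neighbor $z$ with $\ell(z)=1$ and $h\ge h(z)\ell$ on $K$. As $0\le\ell\le1$, it follows that $h(z)<0$ and that $z$ minimizes $h$.

Therefore $f(z)-f(x)<-d_{w'}(z,x)\le-w'_i$. By the triangle inequality, every $y\in K$ satisfies
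$$f(y)-f(z)+d_{w'}(y,z)\ge h(y)-h(z)\ge0.\qquad□$$

*Proof of Theorem 6.1.* (i) Start with $w=(|c_j|)$. At stage $k$, set $w_k=0$ and, if stability is lost, pivot as in Lemma 6.2. The first bound follows from (4). For the second, set the weights to zero in decreasing order of $|c_j|$. After $k$ stages, stability gives $f(x^k)-f^*\le\sum_jw_j=T_k$.

(ii) The initial error is $\sum_j|c_j|$, and each pivot on the cube changes exactly one coordinate.

(iii) We lower weights only to positive values, so that gains can be certified finitely, and occasionally revisit old weights. If $k$ is not of the form $2^r$ with $r\ge1$, let $i(k)$ be the smallest index not yet used. If $k=2^r$ with $r\ge1$, let $i(k)$ be one plus the exponent of $2$ in $r$. This index is at most $r\le2^r-r$, so it has already been used.

After stage $k$, the used indices are $1,\dots,n(k)$, where $n(k)=k-\lfloor\log_2k\rfloor$. Each index recurs infinitely often. Let $k^+$ be the next stage after $k$ that uses $i(k)$.

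We maintain a horizon $m$ such that $w_j=|c_j|$ for $j>m$ and the projection of the current point is $w$-stable in $P_m$. Initially $w=(|c_j|)$ and $m=1$. This property implies stability in every later projection and in $K$, because each further coordinate contributes
$$c_j(y_j-x_j)+|c_j|\,|y_j-x_j|\ge0.$$

At stage $k$, with $i=i(k)$, replace $w_i$ by $\min\{w_i,\,2^{-i}\epsilon_{k^+}\}$. If $w_i$ is unchanged, keep the current point. Otherwise the new $w_i$ is positive. Increase $m$ until $m\ge i$ and $\tau_m\le w_i$, and check stability in $P_m$ against its finitely many vertices.

If stability holds, keep the current point. If it fails, Lemma 6.2 applied to $P_m$ gives a stable neighbor whose gain in $P_m$ exceeds $w_i$. Find one by enumeration, and pivot to its lift. By (1) and $\tau_m\le w_i$, this strictly lowers $f$. In each case the property is maintained.

After stage $k$, the next visit to each $j\le n(k)$ occurs later than $k$. Hence $w_j\le2^{-j}\epsilon_k$, and (4) completes the proof. □

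Theorem 6.1 also applies to any locally finite network with integer supplies and capacities $u_j$ satisfying $\sum_j|c_j|u_j<\infty$. Split arc $j$ into $u_j$ parallel arcs of unit capacity. By Proposition 2.1(iii), the split problem has 0/1 extreme points. So $u_1+\dots+u_n$ pivots along its edges reduce the error to at most $\sum_{j>n}|c_j|u_j$, and part (iii) supplies finite pivots when its projections are known.

## 7 Two further examples

For a sequence $a_n\in(0,2]$, consider
$$\min\ -t+\sum_n4^{-n}s_n\quad\text{subject to}\quad t-s_n\le a_n,\quad 0\le s_n\le2\quad(n\ge1),\quad 0\le t\le2.$$
The constraint matrix is totally unimodular. The origin is extreme. It is not optimal, since setting every variable to $2$ costs $-4/3$.

A cheaper neighbor $(t,s)$ of the origin must have $t>0$. Suppose it has some $s_n>0$. For small $\lambda>0$, coordinate $s_n$ of $\lambda(t,s)$ can be changed in both directions with the other coordinates fixed. Then the segment to $(t,s)$ is not an edge. So $s=0$, and the only possible cheaper neighbor is $(\inf_na_n,0)$. It is a neighbor exactly when $\inf_na_n>0$.

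**Example 7.1.** Take $a_n=1/n$. The origin has no cheaper neighbor. Thus integrality of the right-hand side cannot be dropped from Proposition 2.1(iii).

**Example 7.2.** Take $a_n\in\{1,2\}$. Condition B holds, and the origin has exactly one cheaper neighbor. Its first coordinate is $2$ if every $a_n=2$, and is $1$ otherwise. Each $P_m$ depends on only finitely many $a_n$, so finite data cannot confirm the first case. No algorithm can therefore make finite pivots on all these instances as formulated. Thus nonanticipativity cannot simply be dropped from Theorem 5.3.

## 8 Conclusions and future work

Convergence of the Simplex method on CILPs does not require nondegeneracy. It follows from positive support when reduced costs are available, and from finitely many levels when they are not. Finite pivots are a separate matter, and nonanticipativity suffices for them. Among 0/1 regions, the cube is exactly the worst case for the error of the best $k$-pivot path.

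Our conditions are sufficient, and we do not claim that they are necessary. One case that we could not settle is that of regions $\{z\ge0:Az=b\}\subseteq[0,U]^\infty$ whose extreme points have all their positive entries at least one, when (A3) is not assumed. The slack variables of Example 3.1 have no common upper bound, so that example does not decide this case.

We have also counted edges and not arithmetic operations. A finite pivot may require enumeration in $P_m$, and efficient implementations for particular models remain to be developed.

## A Proof of Proposition 2.1

(i) Let $S$ be the number of states. Feasible flows in period $n$ sum to $nS$ [11, Lemma 2.1]. The extreme points are exactly the feasible flows that use one action in each state and period [11, Theorem 4.3]. The constraints determine such a flow recursively from its support, and make each positive entry at least one. This gives (A1) and (A2).

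Let $y_n(s)$ be the cost-to-go of the policy of $x$, discounted to period one. Then $0\le y_n(s)\le\alpha^{n-1}\bar c/(1-\alpha)$. Define
$$\gamma_n(s,a)=\alpha^{n-1}c_n(s,a)+\sum_{s'}p_n(s'|s,a)y_{n+1}(s')-y_n(s).$$
These numbers vanish on the support of $x$, and $|\gamma_n(s,a)|\le\alpha^{n-1}\bar c/(1-\alpha)$.

Multiply each constraint by $y_n(s)$ and add. All sums converge absolutely, and we obtain
$$f(z)=\sum_{n,s}y_n(s)+\sum_{n,s,a}\gamma_n(s,a)z_n(s,a).$$
Taking $z=x$ identifies the first sum as $f(x)$. The tails in (1) and (A3) from period $N$ onward are at most $\frac{2S\bar c}{1-\alpha}\sum_{n\ge N}n\alpha^{n-1}$, uniformly in $x$. This gives (A3).

(ii) Each $K(x,I)$ is a face of $K$, so we can take $L_j=\{0,1\}$.

(iii) Let $r$ be a positive integer. Let $K'$ be a nonempty region with the same rows, but with finite bounds that are multiples of $1/r$. Let $Z$ be the closed set of sequences whose entries are multiples of $1/(r\kappa)$. We claim that $\operatorname{ext}K'\subseteq Z$.

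Let $K^n$ be defined by all the bounds and the first $n$ rows. It is the product of a polytope and a box. At a vertex of that polytope, the variables not at a bound solve a nonsingular subsystem of $A$ whose right-hand sides are multiples of $1/r$. Hence $\operatorname{ext}K^n\subseteq Z$.

Given a continuous linear functional, choose a maximizer over $K^n$ in $K^n\cap Z$. Any limit point of these maximizers lies in $K'\cap Z$ and is a maximizer over $K'$. By separation, $K'$ is the closed convex hull of $K'\cap Z$. The claim follows from (F2).

Apply the claim first to $K$ with $r=1$, and then to $K(x,I)$ with $r=\kappa$. Condition B follows with $L_j$ equal to the set of multiples of $1/\kappa^2$ in $[l_j,u_j]$. □

## B Standard form of Example 3.1

The set $\pi_mE$ consists of the projections of $0$, $e^1,\dots,e^m$ and $v^1,\dots,v^{m-1}$. Each is a vertex of $P_m$:

- $0$ uniquely minimizes $\sum_{n\le m}3^{-n}z_n$;
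- $e^m$ uniquely maximizes $z_m$;
- for $n<m$, $e^n$ uniquely maximizes $z_n+z_{n+1}/4$;
- for $n<m$, $v^n$ uniquely minimizes $z_{n+1}$.

Describe each $P_m$ by finitely many inequalities with integer coefficients. Add a nonnegative slack variable of zero cost to each inequality, and use $z_n+2\ge0$ as a variable in place of $z_n$. The resulting region is in standard form and is affinely homeomorphic to $K$, so it has the same edges. Its extreme points are integral, which gives (A1). The vanishing slacks at an extreme point $x$ determine the vertex $\pi_mx$ for every $m$, which gives (A2). □

## C Proof of Corollary 4.5

(i) Suppose $y-x$ lies outside the cone for some $y\in K$. Then some continuous linear functional is nonnegative on every edge direction at $x$ and negative at $y-x$. It depends on finitely many coordinates, so it is an admissible objective. This contradicts Theorem 4.1.

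(ii) Fix $y\in\operatorname{ext}K$ and $n$. Let $\psi_m$ be the functions constructed for $y$ in the proof of Lemma 4.2. For large $N$, every zero of $\sum_{m\le N}\psi_m(\pi_mz)$ in $K$ agrees with $y$ on $[n]$. Up to a constant, this sum is an admissible objective. It has minimum zero and takes finitely many values on $\operatorname{ext}K$. By Theorem 4.1, finitely many pivots from $x$ reach one of its zeros.

(iii) Extreme points have finitely many prefixes of length $n$. If a prefix belongs to no optimal solution, then by compactness the minimum of $f$ over feasible points with that prefix exceeds $f^*$. Such a prefix therefore occurs for only finitely many $k$. □

## D Proof of Proposition 4.6

Take $L_j=\{0,1,\dots,U\}$, so that $R_p=pU$. Let $z$ be given by Lemma 4.3. Let $F$ be the smallest face of $K$ containing $(x+z)/2$, and let $V$ be the linear space parallel to $F$.

As in Lemma 4.4, a vector of $V$ that vanishes on $[q]$ is a multiple of $z-x$. Since $\pi_qz\ne\pi_qx$, it is zero. Thus $\pi_q$ is injective on $F$, and $F$ is a polytope of dimension at most $q$. By Carathéodory's theorem,
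$$z-x=\sum_i\lambda_i(a^i-x),$$
with at most $q$ terms, where $\lambda_i\ge0$ and each $a^i$ is a neighbor of $x$.

Each $a^i$ differs from $x$ in some coordinate $j$ with $x_j\in\{0,u_j\}$. Otherwise $x-(a^i-x)/U$ would be feasible, and $x$ would not be extreme. In that coordinate all terms of the sum have the same sign, while $|a^i_j-x_j|\ge1$ and $|z_j-x_j|\le U$. Hence $\lambda_i\le U$. Some $a^i$ therefore gains at least
$$\frac{f(x)-f(z)}{qU}\ge\frac{\epsilon}{4pqU^2}.$$

If $\tau$ decays geometrically, then $p$ and $q$ can be taken to be $O(\log(1/\epsilon))$. Reducing the error from $2\epsilon$ to $\epsilon$ then takes $O(\log^2(1/\epsilon))$ pivots. Summing over successive halvings gives the stated bound. □

## E Proof of Lemma 5.2

Let $m'$ be the next horizon. The points of $P_{m'}$ that project into the edge $[\pi_mx,v]$ form a face $F$. It contains the vertex $\pi_{m'}x$ and projects onto that edge. The edge directions of $F$ at this vertex generate a cone containing $F-\pi_{m'}x$. So the vertex has a neighbor $v'\in F$ with $\pi_mv'\ne\pi_mx$. Take the lexicographically smallest such neighbor.

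By (F3) and nonanticipativity, $\pi_mv'$ is a vertex of $P_m$. It lies on the edge $[\pi_mx,v]$, and therefore equals $v$.

Repeating this step gives consistent prefixes of a sequence $z$, each computed finitely. Since $K$ is closed, $z\in K$. The set
$$\{y\in K:\pi_ny\in[\pi_nx,\pi_nz]\text{ for all horizons }n\ge m\}$$
is an intersection of faces, and hence a face. For any $y$ in this set, $\pi_my$ determines the position of $\pi_ny$ on every one of these segments. The set is therefore $[x,z]$, and $z$ is a neighbor of $x$. □
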